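# A Short Proof That Mediators Control the Structural Risk Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that relies on shortcuts can fail when their association with the label changes. Zapzalka & Makar (2026) bound this change in risk for two methods that use mediators at training time, TIPMI and MBM. Their proof passes through a conditional maximum mean discrepancy and covers one binary shortcut and a binary label. We replace it with one chain of inequalities: a function of the mediator has the same risk under every shift, and a predictor close to that function has nearly that risk. The proof needs only a Lipschitz loss, which their kernel hypothesis implies. It applies to arbitrary labels and any number of shortcuts, and it lowers the constant from 4 to the optimal value 2. Applied to a linear score, the same bound also gives their Rademacher complexity estimates.

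## 1 Introduction

Models often learn features whose association with the label is specific to the training data (Geirhos et al., 2020). For example, a model that detects knee osteoarthritis may respond to a marker placed on the X-ray by one hospital. Measurements of the joint itself do not have this defect. They mediate the effect of the disease on the image, but they may be available only at training time.

Zapzalka & Makar (2026), henceforth ZM, study two ways to use such mediators: Teaching Invariance using Privileged Mediation Information (TIPMI) and Mediator Bottleneck Models (MBM). Their main generalization theorem, Proposition 2 of their paper, bounds the *structural risk gap*, the difference between target and source risk. Its proof has two stages. **(1)** It expands both risks over the four shortcut–label groups and bounds their difference by a conditional maximum mean discrepancy, CMMD (their Lemma B.1). **(2)** It bounds CMMD by subtracting discrepancies that vanish and estimating four kernel mean embeddings, once for each method (their Lemma B.2).

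Neither the expansion nor the discrepancy is needed. We compare the predictor with its teacher within a single distribution. Since the teacher's risk does not depend on the distribution, all of the predictor's risks lie in one short interval.

We make three contributions. **(1)** We give a direct proof of both structural risk bounds, with half the constant and for arbitrary shortcuts and labels. For these bounds, this settles the multiple-shortcut case that ZM leave open. **(2)** We show that the new constant is optimal. **(3)** We derive ZM's bounds on the learning gap from the same result, again without a discrepancy.

## 2 Related Work

**Privileged information and distillation.** TIPMI belongs to the teacher–student framework of Lopez-Paz et al. (2015), and MBM adapts the concept bottleneck models of Koh et al. (2020). The bounds studied here are due to ZM, whose proof is the only earlier one we know. Their Lemma B.2 already compares the student with the teacher and uses the Cauchy–Schwarz step in Section 3.2 below. They make this comparison inside a discrepancy, whereas we apply it to the risk itself. Kannangara & Dutta (2026) also study whether students inherit robustness, but their guarantee concerns gradients.

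**Shortcut learning and distribution shift.** The fact that functions of the mediator have invariant risk appears in Makar et al. (2022); see also Veitch et al. (2021). We also take the projection argument in Appendix B from Makar et al. Bounding risks by a triangle inequality through a reference predictor is standard in domain adaptation (Mansour et al., 2009; Ben-David et al., 2010). Close in spirit is Theorem 1 of Bai et al. (2025), which uses Lipschitz continuity of the logistic loss along a coupling that fixes the stable features and the label. Our argument needs no coupling, because the teacher supplies a common reference value. Its ingredients are all familiar, and our contribution is to show that they suffice.

## 3 Preliminaries

### 3.1 Problem Setting

Let $X$ be the input, $Y$ the label, $M$ the mediator and $V$ the vector of all shortcuts. The shortcuts and the label may be discrete or continuous. The mediator takes values in a normed space, and all maps are measurable. As in ZM, the source $P^s$ and each target $P^t$ belong to the family $\mathcal P$ of distributions

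$$
P=P^s(X\mid M,V)\,P^s(M\mid Y)\,P^s(Y)\,P(V\mid Y). \tag{1}
$$

The first three factors are fixed, and we allow the last to be arbitrary.

The *group distribution* $P^s_{vy}$ sets $(V,Y)=(v,y)$ and draws $M$ and then $X$ from the fixed factors. For a group of positive source probability, this is $P^s$ conditioned on that group. As in ZM's proof, suprema over $(v,y)$ range over all groups.

We use two properties of (1).

- **(F1)** Every $P\in\mathcal P$ is a mixture of the $P^s_{vy}$. This follows by conditioning on $(V,Y)$.
- **(F2)** The law of $(M,Y)$ is $P^s(M\mid Y)P^s(Y)$ for every $P\in\mathcal P$. This follows by integrating out $X$ and then $V$.

### 3.2 The Loss

The risk of a predictor $f$ is $R_P(f)=\mathbb E_P[\ell(f(X),Y)]$, and we take source risks to be finite. We assume that, for some $L>0$ and all $z,z',y$,

$$
|\ell(z,y)-\ell(z',y)|\le L|z-z'|. \tag{2}
$$

ZM assume that $\ell(\cdot,y)$ lies in the unit ball $\Omega$ of a reproducing kernel Hilbert space with an $L$-Lipschitz feature map $\phi$. This *kernel hypothesis* implies (2), since the reproducing property and Cauchy–Schwarz give

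$$
|\ell(z,y)-\ell(z',y)|=|\langle \ell(\cdot,y),\phi(z)-\phi(z')\rangle|\le\|\phi(z)-\phi(z')\|\le L|z-z'|.
$$

The condition $\ell\in\Omega$ is stated in their Lemma B.1 and is implicit in their Proposition 2. Without a condition on the loss, multiplying it by a large constant would violate the bound.

## 4 Predicting with mediators

TIPMI trains a teacher $g^T(M)$ and fits a student $f^T(X)$ to its predictions. MBM trains a model $f^M(X)$ of the mediator and predicts with $g^M\circ f^M$. Their worst-group errors are

$$
\varepsilon_T=\sup_{v,y}\mathbb E_{P^s_{vy}}\big|f^T(X)-g^T(M)\big|,
\qquad
\varepsilon_M=\sup_{v,y}\mathbb E_{P^s_{vy}}\big\|f^M(X)-M\big\|.
$$

Our results hold however these functions were trained. In particular, the teacher need not be accurate.

## 5 Theory

We treat the two terms of the usual decomposition in turn:

$$
R_{P^t}-\hat R_{P^s}=\underbrace{R_{P^t}-R_{P^s}}_{\text{structural risk gap}}+\underbrace{R_{P^s}-\hat R_{P^s}}_{\text{learning gap}},
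$$

where $\hat R_{P^s}$ is the empirical source risk.

### 5.1 The structural risk gap

**Proposition 1 (Main result).** *Let $\ell$ satisfy (2), and let $g^M$ be $K$-Lipschitz for some $K>0$. For all $P,Q\in\mathcal P$,*

$$
\begin{aligned}
\text{TIPMI:}\quad & |R_P(f^T)-R_Q(f^T)|\le 2L\,\varepsilon_T,\\
\text{MBM:}\quad & |R_P(g^M\circ f^M)-R_Q(g^M\circ f^M)|\le 2LK\,\varepsilon_M.
\end{aligned}
$$

The proof is in Appendix A. It shows that every risk of the student is within $L\varepsilon_T$ of one number, the teacher's risk. MBM is the special case in which $g^M$ serves as the teacher. Taking $P=P^t$ and $Q=P^s$ gives Proposition 2 of ZM, with 2 in place of 4.

ZM's extra factor arises when they bound both class probabilities by one. No further factor can be saved.

**Proposition 2.** *Neither bound in Proposition 1 holds with a constant smaller than 2. This remains true under the kernel hypothesis, with binary $V$ and $Y$, four groups of positive probability, a mediator recoverable from $X$, and the teacher $\mathbb E[Y\mid M]$.*

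Appendix A gives the example. In it, the student's deviation from the teacher nearly always helps in the source and nearly always hurts in the target.

### 5.2 The learning gap

Here we adopt ZM's linear setting, with $X\in\mathbb R^d$ and $V$ binary. Let $P^{(v)}\in\mathcal P$ be the distribution under $\mathrm{do}(V=v)$, obtained by making the last factor of (1) a point mass at $v$. Define

$$
\Delta=\mathbb E_{P^{(1)}}[X]-\mathbb E_{P^{(0)}}[X],\qquad \Pi=\Delta\Delta^\top/\|\Delta\|^2,
$$

where $\Delta\neq0$. Suppose that $\|\Pi x\|\le B_\perp$ and $\|(I-\Pi)x\|\le B_\parallel$ for all inputs $x$.

Each predictor $f_w$, including the composite MBM predictor, has a linear score $w^\top x$ with $\|w\|\le A$. We assume that

$$
w^\top x=\omega(f_w(x))\quad\text{for an $L$-Lipschitz function }\omega. \tag{3}
$$

ZM use this assumption in their Lemma C.3, where the score serves as a test function in $\Omega$ for the law of the prediction. Members of $\Omega$ are $L$-Lipschitz by Section 3.2. If predictions are compared as logits, as in their TIPMI implementation, then $\omega$ is the identity and (3) holds for every $L\ge1$.

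As in ZM's proof, we consider classes of scores that do not depend on the sample:

- $\mathcal F_{\mathrm{L2}}$ contains all scores with $\|w\|\le A$.
- $\mathcal F_{\mathrm{TIPMI}}$ is a nonempty subclass whose predictors satisfy $4L\varepsilon_T\le\tau$.
- $\mathcal F_{\mathrm{MBM}}$ is a nonempty subclass whose predictors have the form $g^M\circ f^M$, with $g^M$ $K$-Lipschitz and $4LK\varepsilon_M\le\tau'$.

The Rademacher complexity is $\mathcal R(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}\frac1n\sum_{i=1}^n\xi_ih(x_i)$, where the $x_i$ are independent source samples and the $\xi_i$ are independent uniform signs.

**Proposition 3.** *In this setting,*

$$
\mathcal R(\mathcal F_{\mathrm{L2}})\le\frac{A\sqrt{B_\parallel^2+B_\perp^2}}{\sqrt n},\qquad
\mathcal R(\mathcal F_{\mathrm{TIPMI}})\le\frac{AB_\parallel+\frac{\tau B_\perp}{2\|\Delta\|}}{\sqrt n},\qquad
\mathcal R(\mathcal F_{\mathrm{MBM}})\le\frac{AB_\parallel+\frac{\tau' B_\perp}{2\|\Delta\|}}{\sqrt n}.
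$$

This is Proposition 3 of ZM with $\tau$ and $\tau'$ halved. The proof, in Appendix B, rests on the observation that $w^\top\Delta$ is itself a structural risk gap.

## 6 Conclusion

The structural risk bounds for TIPMI and MBM follow from the invariance of the law of $(M,Y)$, Lipschitz continuity of the loss, and the triangle inequality. This argument gives the optimal constant and does not depend on the number or type of shortcuts.

**Limitations and Future Work.** Like ZM, we require that shortcuts do not affect the mediator, since (F2) can fail otherwise. The bounds involve worst-group errors, which can be large even when the average training error is small. Proposition 3 remains restricted to linear scores and one binary shortcut, and it would be useful to extend it to nonlinear classes.

## A Section 5.1 Proofs

**Proof of Proposition 1.** By (F2), the teacher's risk $r=\mathbb E_P[\ell(g^T(M),Y)]$ is the same for every $P\in\mathcal P$. By (2) and then (F1), every $P\in\mathcal P$ satisfies

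$$
|R_P(f^T)-r|
=\big|\mathbb E_P[\ell(f^T(X),Y)-\ell(g^T(M),Y)]\big|
\le L\,\mathbb E_P\big|f^T(X)-g^T(M)\big|
\le L\varepsilon_T .
$$

Two numbers within $L\varepsilon_T$ of $r$ differ by at most $2L\varepsilon_T$, which proves the first bound.

For the second, take $f^T=g^M\circ f^M$ and $g^T=g^M$. Since $g^M$ is $K$-Lipschitz, $\varepsilon_T\le K\varepsilon_M$. ∎

*Integrability.* If $\varepsilon_T=\infty$, there is nothing to prove. Otherwise (2) and (F1) show that the difference of the two losses is integrable under every $P\in\mathcal P$. The finite source risk then makes $r$ finite, and hence every $R_P(f^T)$ finite.

**Proof of Proposition 2.** Let $M$ be uniform on $\{\frac14,\frac34\}\subset\mathbb R$, and let $P(Y=1\mid M)=M$. Given $Y$, draw $V\in\{0,1\}$ independently of $M$, and set $X=(M,V)$. This has the form (1), and $M$ is recoverable from $X$. Take

$$
g^T(m)=g^M(m)=m,\qquad f^T(X)=f^M(X)=M+\tfrac14(2V-1),\qquad \ell(z,y)=(1-2y)z.
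$$

The teacher is $\mathbb E[Y\mid M]$, and the kernel hypothesis holds with $\phi(z)=z$. The TIPMI and MBM predictors coincide, with $L=K=1$ and $\varepsilon_T=\varepsilon_M=\frac14$.

The product $(1-2Y)(2V-1)$ equals $-1$ when $V=Y$ and $1$ otherwise. Writing $r$ for the teacher's risk, we get

$$
R_P(f^T)=r+\tfrac14\big(1-2P(V=Y)\big).
$$

For $0<\eta<\frac12$, choose $P^s(V=Y\mid Y)=1-\eta$ and $P^t(V=Y\mid Y)=\eta$. All four groups have positive probability, and

$$
R_{P^t}(f^T)-R_{P^s}(f^T)=2(1-2\eta)\,\varepsilon_T .
$$

Letting $\eta\to0$ rules out every constant below 2. ∎

## B Section 5.2 Proofs

**Proof of Proposition 3.** Let $w$ be the weight vector of a member of $\mathcal F_{\mathrm{TIPMI}}$. Apply Proposition 1 to $P^{(1)}$ and $P^{(0)}$ with the loss $\ell(z,y)=\omega(z)$. By (3), the risk under $P$ is $w^\top\mathbb E_P[X]$, so

$$
|w^\top\Delta|\le2L\varepsilon_T\le\frac\tau2,
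\qquad\text{and hence}\qquad
\|\Pi w\|=\frac{|w^\top\Delta|}{\|\Delta\|}\le\frac{\tau}{2\|\Delta\|}.
$$

The rest is the projection argument of Makar et al. (2022). Put $S=\frac1n\sum_i\xi_ix_i$. For any matrix $H$, Jensen's inequality and the independence of the signs give

$$
\mathbb E\|HS\|\le\big(\mathbb E\|HS\|^2\big)^{1/2}=\frac1n\Big(\sum_i\mathbb E\|Hx_i\|^2\Big)^{1/2}\le\frac{\sup_x\|Hx\|}{\sqrt n}. \tag{4}
$$

Since $\Pi$ is an orthogonal projection,

$$
w^\top S=w^\top(I-\Pi)S+(\Pi w)^\top\Pi S\le A\|(I-\Pi)S\|+\frac{\tau}{2\|\Delta\|}\|\Pi S\|.
$$

Take the supremum over $w$, then expectations, and apply (4) with $H=I-\Pi$ and $H=\Pi$. This proves the TIPMI bound. The MBM bound follows in the same way from the second part of Proposition 1, with $\tau'$ in place of $\tau$. For $\mathcal F_{\mathrm{L2}}$, use $w^\top S\le A\|S\|$ and (4) with $H=I$, noting that $\|x\|^2\le B_\parallel^2+B_\perp^2$. ∎

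The same bounds hold for the classes of probabilities $\sigma(w^\top x)$. The contraction lemma states that $\mathcal R(\psi\circ\mathcal F)\le c\,\mathcal R(\mathcal F)$ for every $c$-Lipschitz $\psi:\mathbb R\to\mathbb R$ (Mohri et al., 2018, Lemma 5.7), and the sigmoid $\sigma$ is $\frac14$-Lipschitz.
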